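# Deconvolution with unknown noise is possible beyond additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gassiat, Le Corff and Lehéricy proved that a light tailed signal with dependent components can be separated from an unknown additive noise with independent components. We ask whether dependence also reveals *how* the noise acts. Our signals are bounded and their components are dependent in the sense of completeness; no common factor or low dimensional structure is assumed. We first show that two components identify the signal under a centered noise of bounded range whose whole distribution varies smoothly, in an unknown way, with the signal. We then suppose that each noisy coordinate is read through an unknown increasing function, and prove that the copula alone identifies the signal and the noise up to location and scale. This holds for noise tails of order $\exp(-|y|^\gamma)$, $\gamma>1$, and fails at every signal when the noise is logistic. Lastly, multidimensional components with bounded noise, seen through unknown diffeomorphisms, are identified up to affine maps.

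## 1 Introduction

In a deconvolution problem, the distribution of a signal $\mathbf X$ has to be recovered from observations
$$\mathbf Y=\mathbf X+\boldsymbol\varepsilon,\tag{1}$$
where the noise $\boldsymbol\varepsilon$ is independent of $\mathbf X$. The classical theory takes the noise distribution as given [Meister, 2009]. [Gassiat et al., 2022] discovered that this is unnecessary when the noise has two independent components, while the signal has suitably dependent components and tails lighter than Gaussian. Their theorem has since been carried over to nonlinear independent component analysis [Hälvä et al., 2021] and to support estimation [Capitao-Miniconi et al., 2023].

These works leave the noise distribution free but rely fully on (1). The noise may not vary with the signal, and the scale on which it is added must be known. Both requirements are doubtful for real sensors. The blind spot denoisers discussed in [Gassiat et al., 2022], for instance, only suppose that the noise is centered and has independent components *given* the signal [Batson and Royer, 2019].

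This paper asks whether the dependence between components can reveal the way the noise acts, and not only its distribution. We send each component through its own unknown Markov kernel, and establish identifiability in three settings:

1. the noise has a bounded range and a distribution which depends on the signal;
2. only the ranks of the coordinates of $\mathbf Y$ are observed;
3. each multidimensional component of $\mathbf Y$ is distorted by an unknown diffeomorphism.

In these models the Fourier transform of the observations no longer factorizes. Our starting point is that the dependency assumption of [Gassiat et al., 2022] says that no *exponential* function of one component has zero conditional expectation given the other. We require this of all nonzero functions. The null space of each unknown kernel can then be read from the observations, and it remains to prove that a kernel is determined by its null space. When this space is too small, as for Gaussian noise, analytic continuation takes over.

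The closest earlier results need more measurements or more structure. For signal dependent errors, [Hu and Schennach, 2008] use three conditionally independent measurements of one latent variable. [Hu et al., 2022] use two, but one of them must have an additive independent error. Theorem 1 uses two, neither additive, and they need not measure the same variable.

With unknown monotone responses, [Freyberger, 2018] uses $2q+1$ outcomes driven by $q$ factors, while [Evdokimov, 2011] and [Botosaru et al., 2023] rely on observed regressors. With unknown diffeomorphisms, [Gresele et al., 2019] recover a common source up to affine maps as the number of views tends to infinity. We know of no earlier result, in any of the three settings, which identifies a full dimensional signal from two components under nonparametric noise.

Section 2 states the identifiability theorems and applies them to submodels. Section 3 gives a consistent estimator based on ranks. Section 4 shows where identifiability stops, and Section 5 lists open questions. The theorems are proved in the appendices.

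## 2 Identifiability results

The signal $\mathbf X=(X^{(1)},\dots,X^{(m)})$, $m\ge2$, has distribution $R$, with $X^{(j)}\in\mathbb R^{d_j}$. We write $\mathbf X^{(-j)}$ for the vector of the other components. Functions may be complex valued, and a tilde marks the objects of a second model. The following assumptions hold throughout, for both models.

**H1** Given $\mathbf X$, the observed components $Z^{(1)},\dots,Z^{(m)}$ are independent, and $Z^{(j)}$ has distribution $K_j(X^{(j)},\cdot)$.

**H2** The support $I_j$ of $X^{(j)}$ is the closure of a bounded connected open set.

**H3** For all $j$, if $f(X^{(j)})$ is square integrable and $\mathbb E[f(X^{(j)})\mid\mathbf X^{(-j)}]=0$, then $f(X^{(j)})=0$ almost surely.

Assumption H3 is the completeness condition of instrumental regression [Newey and Powell, 2003]; see [Andrews, 2017] for large families of examples. Restricting it to $f(x)=e^{z^\top x}$, $z\in\mathbb C^{d_j}$, gives the dependency assumption of [Gassiat et al., 2022].

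### 2.1 Signal dependent noise

**H4** For all $j$, $d_j=1$, and for $x\in I_j$ the distribution $K_j(x,\cdot)$ has mean $x$ and density
$$z\mapsto\kappa(x,z)\,(z-\ell(x))^{\alpha}\,(r(x)-z)^{\beta}\,\mathbf 1_{\ell(x)<z<r(x)}.$$
Here $\alpha,\beta>-1$. For $x$ in a neighborhood of $I_j$, the functions $\ell<r$ are $C^\infty$ with positive derivatives, and $\kappa$ is $C^\infty$ in $(x,z)$ and positive at $z=\ell(x)$ and $z=r(x)$. All these quantities are unknown and may depend on $j$.

**Theorem 1.** *Assume that both models satisfy H4. If $\mathbf Z$ and $\tilde{\mathbf Z}$ have the same distribution, then $R=\tilde R$, and $K_j=\tilde K_j$ on $I_j$ for all $j$.*

**Comments on the assumptions of Theorem 1.** The range of the noise need not be small, and its shape may change with $x$. With $m=2$, three unknown bivariate objects $R,K_1,K_2$ are recovered from one bivariate distribution. A simple case is $Z=X+\sigma(X)\varepsilon$, with $\sigma$ smooth and positive and $\varepsilon$ a centered uniform, beta or truncated Gaussian variable, provided both ends of the range have positive slopes.

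The proof is in Appendix B. Among the distributions orthogonal to the null space of $K_j$, it recognizes the $K_j(x,\cdot)$ by the minimality of their supports. This is a continuous counterpart of the minimal span bases of coding theory [Kschischang and Sorokine, 1995].

### 2.2 Unknown monotone responses

Consider now
$$Z^{(j)}=g_j\big(X^{(j)}+\varepsilon^{(j)}\big),\qquad 1\le j\le m,\tag{2}$$
where $\mathbf X,\varepsilon^{(1)},\dots,\varepsilon^{(m)}$ are independent and $\varepsilon^{(j)}$ has distribution $Q_j$. In this section $d_j=1$ and $g_j$ is any strictly increasing function. All the information on $R$ and the $Q_j$ is then in the copula of $\mathbf Z$. We use two classes of noise distributions.

**H5** The noise has a density which is positive almost everywhere on an open interval $J$ and zero outside. There exist $1<\gamma\le\gamma'$ such that, for all large $y$, $\mathbb P(|\varepsilon|>y)\le e^{-y^\gamma}$ and, in the case $J=\mathbb R$, $\mathbb P(\varepsilon>y)\wedge\mathbb P(\varepsilon<-y)\ge e^{-y^{\gamma'}}$.

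**H6** The characteristic function $\phi$ of the noise satisfies $\int e^{A|t|}|\phi(t)|\,dt<\infty$ for all $A>0$.

**Theorem 2.** *Assume that for each $j$, $Q_j$ and $\tilde Q_j$ both satisfy H5 or both satisfy H6. If $\mathbf Z$ and $\tilde{\mathbf Z}$ have the same copula, then there exist $a_j>0$ and $b_j,c_j\in\mathbb R$ such that*
$$(a_jX^{(j)}+b_j)_{1\le j\le m}\sim\tilde R\qquad\text{and}\qquad a_j\varepsilon^{(j)}+c_j\sim\tilde Q_j .$$
*If they have the same distribution, then moreover $g_j(y)=\tilde g_j(a_jy+b_j+c_j)$ for almost all $y$ in the support of $X^{(j)}+\varepsilon^{(j)}$.*

**Comments on the assumptions of Theorem 2.** Assumption H5 asks for no smoothness and allows $\phi$ to vanish. It covers bounded noises, finite Gaussian mixtures and the densities proportional to $\exp(-|y|^\gamma)$, $\gamma>1$. Assumption H6 puts no constraint on the tails: it holds as soon as the noise has an independent Gaussian summand.

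Some noise is needed, since otherwise any increasing distortion could be absorbed in the signal. It is the noise which singles out the affine scale of each coordinate. The proof is in Appendix C.

### 2.3 Multidimensional components

**Theorem 3.** *Consider model (2) with arbitrary $d_j\ge1$. Assume that in both models each $g_j$ is a $C^1$ diffeomorphism of $\mathbb R^{d_j}$ and each $Q_j$ has a compactly supported density. If $\mathbf Z$ and $\tilde{\mathbf Z}$ have the same distribution, then there exist invertible affine maps $A_j$ such that $\big((A_jX^{(j)})_j,\mathbf Z\big)$ and $(\tilde{\mathbf X},\tilde{\mathbf Z})$ have the same distribution.*

No independence is required within a component. The conditional distribution of the signal given the observation is identified as well, although $g_j$ may not be. Indeed, let $Q_j$ be uniform on a large ball $B$, with $d_j\ge2$. Composing $g_j$ with a volume preserving diffeomorphism supported in $\bigcap_{x\in I_j}(x+B)$ leaves $K_j$ unchanged. The proof is in Appendix D.

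### 2.4 Identification of structured submodels

**Random fields.** Let $\mathbf X$ have, on a compact box of $\mathbb R^m$, a density proportional to
$$\exp\Big(\sum_jU_j(x_j)+\sum_{i<j}\theta_{ij}x_ix_j\Big),$$
where the $U_j$ are continuous and each site interacts with at least one other. If $\mathbb E[f(X^{(j)})\mid\mathbf X^{(-j)}]=0$, the Laplace transform of $fe^{U_j}$ vanishes on an interval, so that $f=0$. Hence H2 and H3 hold, however weak the interactions are.

**Noisy factor models.** Let $\mathbf X=A\mathbf S$, where the support of $\mathbf S\in\mathbb R^q$ is a convex body. If each row of $A$ is nonzero and is a linear combination of the others, then $X^{(j)}$ is a function of $\mathbf X^{(-j)}$ and H3 holds. This can happen with $m=q+1$ sensors.

**Errors in variables regression.** Let $X^{(2)}=f(X^{(1)})$, where the support of $X^{(1)}$ is a compact interval of positive length and $f$ is continuous and strictly monotone.

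**Corollary 4.** *Under H4, $f$ is identified on $I_1$, although both variables carry signal dependent errors and no instrument is available. Under the assumptions of Theorem 2, the copula identifies $f$ up to affine changes of its argument and of its value.*

*Proof.* Each component is a function of the other, which gives H3. The support of $R$ is the graph of $f$. ∎

## 3 Estimation from ranks

In the setting of Theorem 2, normalize $\theta=(R,Q_1,\dots,Q_m)$ so that each $X^{(j)}$ has mean 0 and variance 1, and each $\varepsilon^{(j)}$ has median 0. Let $\Theta_1\subset\Theta_2\subset\cdots$ be weakly compact sets of such parameters, whose noises all satisfy H5 or all satisfy H6.

Write $C_\theta$ for the copula under $\theta$, and $C_n$ for the empirical copula of $n$ independent observations. Let $\hat k$ be the first $k$ such that $\min_{\Theta_k}\|C_n-C_\theta\|_\infty\le n^{-1/4}$, with $\hat k=1$ if there is none. Let $\hat\theta_n$ be a minimizer over $\Theta_{\hat k}$.

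**Proposition 5.** *If the true parameter $\theta^\star$ lies in $\bigcup_k\Theta_k$, then $\hat\theta_n\to\theta^\star$ almost surely, whatever the $g_j$.*

*Proof.* The map $\theta\mapsto C_\theta$ is continuous since the marginals are atomless, and it is injective by Theorem 2. Let $k^\star$ be the first index with $\theta^\star\in\Theta_{k^\star}$. By compactness, $C_{\theta^\star}$ is at a positive distance from the copulas of each earlier set. Since $\|C_n-C_{\theta^\star}\|_\infty=o(n^{-1/4})$ almost surely, eventually $\hat k=k^\star$ and $\|C_{\hat\theta_n}-C_{\theta^\star}\|_\infty\le2n^{-1/4}$. A continuous injection on a compact set has a continuous inverse. ∎

## 4 Negative results

The logistic distribution has tails of order $e^{-|y|}$ and characteristic function $\pi t/\sinh(\pi t)$. It is thus on the boundary of both H5 and H6. The next theorem shows that neither assumption can be relaxed to exponential decay, even if the noise is known.

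**Theorem 6.** *In model (2), let all $d_j=1$, let $Q_1$ be standard logistic, and let $Q_2,\dots,Q_m$ have densities. For every $R$ satisfying H2 and H3, there exists $\tilde R$ satisfying H2 and H3 which gives the same copula with the same noises, and which is not the image of $R$ by any coordinatewise injective measurable map.*

The construction, in Appendix E, is explicit. A related ambiguity is known for Gumbel errors in duration models [Ridder, 1990].

**In Theorem 2, H3 cannot be restricted to exponentials.** Let $R=\frac12\mu\otimes\mu+\frac12\nu$, where $\mu$ has support $[0,4]$ and $\nu$ is uniform on the diagonal of $[4,5]^2$. On $\{X^{(2)}>4\}$ we have $\mathbb E[e^{zX^{(1)}}\mid X^{(2)}]=e^{zX^{(2)}}\ne0$, so the assumption of [Gassiat et al., 2022] holds.

Take both noises with the uniform distribution $Q$ on $[0,1]$, and obtain $\tilde\mu$ by redistributing the mass of $\mu$ on $[0,2]$, keeping the support. An increasing map equal to the identity on $[3,\infty)$ sends $\mu*Q$ to $\tilde\mu*Q$. The two signals therefore give the same copula.

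**In Theorem 1, centered and bounded noise is not enough.** Let $I_1\subset(-M,M)$. Replace $X^{(1)}$ by a variable drawn from the density proportional to $t\mapsto e^{\theta t}$ on $[-M,M]$ which has mean $X^{(1)}$. By uniqueness of Laplace transforms, the new signal satisfies H2 and H3. An observation of it under H4 is also an observation of $\mathbf X$ with centered bounded noise, for which the support of $K_1(x,\cdot)$ does not move with $x$.

## 5 Conclusion and future works

Under completeness, the dependence between components reveals the whole noise mechanism in three nonparametric models. Our results are qualitative: we prove no rate of convergence, and rates would need a quantitative form of H3.

We also treat bounded signals only. Theorem 2 leaves open noises outside H6 with tails such as $\exp(-|y|\log|y|)$, and Theorem 3 leaves open unbounded noise. Finally, the signal $\tilde R$ of Theorem 6 need not belong to the submodels of Section 2.4, so these may remain identifiable under logistic noise.

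## A Preliminary lemmas

Write $K\psi(x)=\int\psi(z)K(x,dz)$. Say that $K_j$ has *dense range* if every continuous function on $I_j$ is a uniform limit of functions $K_j\psi$ with $\psi$ bounded.

This holds in model (2). Taking $\psi(g_j(y))=e^{it^\top y}$ with $t$ small gives a nonzero multiple of $e^{it^\top x}$, and a complex measure on $I_j$ is determined by its Fourier transform near 0. Under H4, it follows from Lemma 10 below.

**Lemma 7.** *Assume that all $K_i$ have dense range. If $f(X^{(j)})$ is square integrable and $\mathbb E[f(X^{(j)})\mid\mathbf Z^{(-j)}]=0$, then $f(X^{(j)})=0$. Consequently, for square integrable $\psi(Z^{(j)})$,*
$$K_j\psi(X^{(j)})=0\ \text{a.s.}\iff\mathbb E[\psi(Z^{(j)})\mid\mathbf Z^{(-j)}]=0,$$
*so that the property on the left depends only on the distribution of $\mathbf Z$.*

*Proof.* For bounded $\psi_i$,
$$\mathbb E\Big[f(X^{(j)})\prod_{i\ne j}K_i\psi_i(X^{(i)})\Big]=\mathbb E\Big[f(X^{(j)})\prod_{i\ne j}\psi_i(Z^{(i)})\Big]=0 .$$
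Dense range and the Stone–Weierstrass theorem give $\mathbb E[f(X^{(j)})\mid\mathbf X^{(-j)}]=0$, and H3 applies. The equivalence follows from $\mathbb E[\psi(Z^{(j)})\mid\mathbf X,\mathbf Z^{(-j)}]=K_j\psi(X^{(j)})$. ∎

The next lemma is the argument of [Gassiat et al., 2022], written for $m$ components.

**Lemma 8.** *In model (2) with all $g_j$ equal to the identity, the distribution of $\mathbf Z$ determines $R$ and the $Q_j$ up to translation.*

*Proof.* Center both signals. Fix $j$ and $\omega\in\mathbb R^{d_j}$, and let $\Phi(z,w)=\mathbb E\exp(iz\omega^\top X^{(j)}+iw^\top\mathbf X^{(-j)})$. Cancelling the characteristic functions of the noises near 0 gives
$$\Phi(z,w)\tilde\Phi(z,0)\tilde\Phi(0,w)=\tilde\Phi(z,w)\Phi(z,0)\Phi(0,w),$$
which extends to complex arguments. Given $z_0$, H3 and analyticity provide $w$ with $\Phi(z_0,w)\tilde\Phi(z_0,w)\Phi(0,w)\tilde\Phi(0,w)\neq0$. So $\Phi(\cdot,0)$ and $\tilde\Phi(\cdot,0)$ have the same zeros, with multiplicities. Both have exponential type, with value 1 and derivative 0 at the origin. They are equal by Hadamard's theorem.

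Thus $X^{(j)}$ and $\tilde X^{(j)}$ have the same distribution. Its characteristic function is nonzero on a dense set, so $Q_j=\tilde Q_j$. The characteristic functions of $R$ and $\tilde R$ then agree near 0, hence everywhere. ∎

An analytic function $F$ has *bounded type* in a half-plane if $\log^+|F|$ has a harmonic majorant there. Equivalently, it is a quotient of bounded analytic functions. We use Krein's theorem [Rosenblum and Rovnyak, 1994, Theorems 6.17 and 6.18] in the following form. A nonzero entire function of bounded type on both sides of a vertical line has finite exponential type, equal to $\limsup_{s\in\mathbb R,\,|s|\to\infty}\log|F(s)|/|s|$.

**Lemma 9.** *Let $F$ be entire and of bounded type on both sides of a vertical line. If $\int_{\mathbb R}|F(s)|(1+|s|)^{-k}ds<\infty$ for an integer $k\ge1$, then $F$ is a polynomial of degree less than $k$.*

*Proof.* A primitive of $F$ has exponential type and is $O(|s|^k)$ on $\mathbb R$. By the Phragmén–Lindelöf principle, it is $O(|s|^k)$ on $\{|\operatorname{Im}s|\le1\}$. By Cauchy's inequality, $F=O(|s|^k)$ on $\mathbb R$. So $F$ has type zero and polynomial growth on a line, and is therefore a polynomial. The integrability bounds its degree. ∎

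## B Proof of Theorem 1

Fix $j$ and drop it from the notation. Let $I'$ be a compact interval containing $I$ in its interior, on which the conditions of H4 on $\ell,r,\kappa$ hold. The substitution $z=r(x)-(r(x)-\ell(x))v$ gives
$$K\psi(x)=\int_0^1\psi\big(r(x)-(r(x)-\ell(x))v\big)\,v^\beta(1-v)^\alpha\kappa_0(x,v)\,dv,\tag{3}$$
with $\kappa_0$ smooth and $\kappa_0(x,0)>0$. So $K$ maps $C^\infty(\mathbb R)$ continuously into $C^\infty(I')$.

**Lemma 10.** *Let $x_0\in I'$ and let $f\in C^\infty(\mathbb R)$ vanish on $(-\infty,x_0]$. There exists $\psi\in C^\infty(\mathbb R)$, vanishing on $(-\infty,r(x_0)]$, such that $K\psi=f$ on $I'$. The same holds with $[x_0,\infty)$ and $[\ell(x_0),\infty)$. In particular, $K:C^\infty(\mathbb R)\to C^\infty(I)$ is onto.*

*Proof.* Choose $\eta>0$ such that $\ell(x)<r(t)$ for all $x,t\in I'$ with $|x-t|\le\eta$. Let $x_1=(x_0+\eta)\wedge\max I'$. If $\psi$ vanishes on $(-\infty,r(x_0)]$, then $K\psi=0$ to the left of $x_0$. With $u=\psi\circ r$, the equation $K\psi=f$ on $[x_0,x_1]$ is the Abel equation
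$$\int_{x_0}^x(x-t)^\beta\kappa_1(x,t)u(t)\,dt=f(x),$$
where $\kappa_1$ is smooth, and positive on the diagonal.

Take an integer $n>\beta$ and apply the injective operator $\mathcal Jf(x)=\int_{x_0}^x(x-t)^{n-\beta-1}f(t)dt$. The equation becomes
$$\int_{x_0}^x(x-t)^n\kappa_2(x,t)u(t)\,dt=\mathcal Jf(x),$$
with $\kappa_2(x,t)=\int_0^1(1-v)^{n-\beta-1}v^\beta\kappa_1(t+v(x-t),t)\,dv$. Both sides vanish at $x_0$ with their first $n$ derivatives. Differentiating $n+1$ times therefore gives an equivalent Volterra equation of the second kind. Its leading coefficient is $n!\,\kappa_2(x,x)>0$, its kernel is smooth, and its right side is smooth and flat at $x_0$. It has a smooth solution $u$, flat at $x_0$.

Extend $u\circ r^{-1}$ by zero to the left and smoothly to the right. For this function $\psi$, $f-K\psi$ vanishes up to $x_1$. Repeating the construction finitely many times covers $I'$.

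The second statement is symmetric. For the last one, take $x_0=\min I'$. ∎

By Lemma 7 and continuity, a smooth $\psi$ satisfies $K\psi=0$ on $I$ if and only if $\tilde K\psi=0$ on $\tilde I$. Fix $\tilde x\in\tilde I$. By Lemma 10 and the open mapping theorem, there is a Schwartz distribution $\mu$ supported in $I$ such that
$$\tilde K\psi(\tilde x)=\langle\mu,K\psi\rangle\qquad\text{for all }\psi\in C^\infty(\mathbb R).\tag{4}$$
In particular $\langle\mu,1\rangle=1$.

**The support of $\mu$ is a point.** Let $x\in\operatorname{supp}\mu$, and suppose that $\tilde r(\tilde x)<r(x)$. Choose $x_0<x$ in $I'$ with $\tilde r(\tilde x)<r(x_0)$. By Lemma 10 and (4), $\mu$ annihilates every $f$ vanishing on $(-\infty,x_0]$. This contradicts $x\in\operatorname{supp}\mu$. Arguing likewise on the left,
$$[\ell(x),r(x)]\subset[\tilde\ell(\tilde x),\tilde r(\tilde x)].$$
Exchanging the models, $[\ell(x),r(x)]$ contains some $[\tilde\ell(\tilde x'),\tilde r(\tilde x')]$. As $\tilde\ell$ and $\tilde r$ are strictly increasing, $\tilde x'=\tilde x$, and the three intervals coincide. This determines $x$. Hence $\langle\mu,f\rangle=\sum_{i\le n}c_if^{(i)}(x)$ for some $n\ge0$, with $c_n\ne0$.

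**The order of $\mu$ is zero.** Take $\psi(z)=e^{sz}$ and let $s\to+\infty$. By (3) and Watson's lemma, there is $C>0$ such that
$$(K\psi)^{(i)}(x)\sim C\,r'(x)^i\,s^{i-\beta-1}e^{sr(x)}.$$
Comparing both sides of (4) gives $\tilde\beta=\beta-n$. So $\tilde\beta\le\beta$, and by symmetry $\tilde\beta=\beta$ and $n=0$.

Thus $\tilde K(\tilde x,\cdot)=K(x,\cdot)$, and comparing means gives $x=\tilde x$. By symmetry, $I_j=\tilde I_j$ and $K_j=\tilde K_j$ for all $j$. Finally, $R$ and $\tilde R$ give the same integral to all products $\prod_jK_j\psi_j(x_j)$. By dense range, $R=\tilde R$. ∎

## C Proof of Theorem 2

### C.1 Reduction to one coordinate

Let $Y^{(j)}=X^{(j)}+\varepsilon^{(j)}$. Under H6, the noise density is analytic, hence positive almost everywhere on $J=\mathbb R$. In all cases, $Y^{(j)}$ has a density which is positive almost everywhere on the open interval $D_j=I_j+J_j$ and zero outside.

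Let $h_j:D_j\to\tilde D_j$ be the increasing homeomorphism which sends the distribution of $Y^{(j)}$ to that of $\tilde Y^{(j)}$. Both $h_j$ and $h_j^{-1}$ preserve Lebesgue null sets, so they are locally absolutely continuous. Equality of the copulas means that $(h_j(Y^{(j)}))_j$ has the distribution of $\tilde{\mathbf Y}$.

It suffices to show that each $h_j$ is affine. Lemma 8 then gives the first claim of the theorem. The second follows because two nondecreasing maps which send an atomless distribution to the same distribution agree almost surely.

Fix $j$ and drop it. Let $q$ be the density of $\varepsilon$. Write $q_x=q(\cdot-x)$, $T\psi(x)=\mathbb E\psi(x+\varepsilon)$ and $\tilde\psi=\psi\circ h^{-1}$. By Lemma 7, for square integrable $\psi(Y)$,
$$T\psi(X)=0\ \text{a.s.}\iff\tilde T\tilde\psi(\tilde X)=0\ \text{a.s.}\tag{5}$$

**Proposition 11.** *If $Q$ and $\tilde Q$ satisfy H5 and $h$ is not affine, then $Q$ satisfies H6.*

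**Proposition 12.** *If $Q$ and $\tilde Q$ satisfy H6, then $h$ is affine.*

Proposition 11 also applies to $h^{-1}$ and $\tilde Q$, so these two statements prove the theorem.

### C.2 The derivative of $h$ preserves the null space

Assume H5 for both noises. Then $L(s)=\mathbb Ee^{s\varepsilon}$ is entire and satisfies $|L(s)|\le Ce^{C|s|^\rho}$ with $\rho=\gamma/(\gamma-1)$. The variables $Y$ and $h(Y)$ have all exponential moments.

For real $\lambda$, the function $x\mapsto\mathbb Ee^{\lambda h(x+\varepsilon)}$ is monotone and has a finite integral under the distribution of $X$. Therefore
$$T(e^{\lambda h})\ \text{is locally bounded on the interior of }I.\tag{6}$$
The same holds for $\tilde T(e^{\lambda h^{-1}})$ on the interior of $\tilde I$.

Let $\mathcal N$ be the space of Borel functions $\psi$ on $\mathbb R$ such that $T\psi=0$ on $I$ and $|\psi(y)|\le Ce^{A|y|}$ for some $A,C>0$.

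**Lemma 13.** *Let $\psi\in\mathcal N$, $y_0\in D$ and $\Psi(y)=\int_{y_0}^y\psi h'$. Then $T\Psi$ is constant on the interior of $I$, and $T(\psi h')=0$ almost everywhere on $I$.*

*Proof.* By (5), $\tilde T\tilde\psi$ vanishes on a dense subset of $\tilde I$. By the Cauchy–Schwarz inequality,
$$|\tilde T\tilde\psi(x)-\tilde T\tilde\psi(x')|^2\le\big(\tilde T|\tilde\psi|^2(x)+\tilde T|\tilde\psi|^2(x')\big)\,\|\tilde q_x-\tilde q_{x'}\|_1 .$$
With (6), this shows that $\tilde T\tilde\psi$ is continuous on the interior of $\tilde I$. So it vanishes there.

The function $\Psi^*(y)=|\int_{y_0}^y|\psi|h'|$ is at most $Ce^{A|y|}|h(y)-h(y_0)|$, so $\Psi^*(Y)$ is square integrable. Moreover $\tilde\Psi$ is a primitive of $\tilde\psi$. The set where $\tilde T(\Psi^*\circ h^{-1})$ is finite has full probability for $\tilde X$. For $x<x'$ in this set, Fubini's theorem gives
$$\tilde T\tilde\Psi(x')-\tilde T\tilde\Psi(x)=\int_x^{x'}\tilde T\tilde\psi=0 .$$
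Hence $\tilde T\tilde\Psi(\tilde X)$ is almost surely a constant $c$. By (5) applied to $\Psi-c$, $T\Psi=c$ on a dense subset of $I$.

By (6), $T\Psi^*$ is finite on the interior of $I$. There, Fubini's theorem shows that $T\Psi$ is a primitive of $T(\psi h')$. Both claims follow. ∎

### C.3 Proof of Proposition 11

We show that if $h$ is not affine, then

(P) the zeros of $L$, with multiplicities, are invariant under translation by $i\lambda$ for some real $\lambda\neq0$.

This includes the case where $L$ has no zero.

Let us first check that (P) implies H6. By Hadamard's theorem, $L(s+i\lambda)=e^{P(s)}L(s)$ for a polynomial $P$. Choose a polynomial $\Pi$ with $\Pi(s+i\lambda)-\Pi(s)=P(s)$. Then $Le^{-\Pi}$ has period $i\lambda$. Thus $|L(it)|=e^{p(t)}\theta(t)$, where $p$ is a real polynomial and $\theta$ is continuous and $\lambda$-periodic, with $\theta(0)>0$. The Riemann–Lebesgue lemma along $\lambda\mathbb Z$ forces $p\to-\infty$ at both ends. Hence $|L(it)|\le Ce^{-ct^2}$ with $c>0$.

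To prove (P), we distinguish two cases.

**Case 1: every $\psi\in\mathcal N$ satisfies $T\psi=0$ on $\mathbb R$.**

Taking $\psi=\mathbf 1_{\mathbb R\setminus D}$ shows that $D=J=\mathbb R$. For large $y$, H5 and Markov's inequality give
$$e^{-(2y)^{\gamma'}}\le\mathbb P(Y>y)=\mathbb P(\tilde Y>h(y))\le Ce^{-h(y)}.$$
The left tail is similar. So $h$ has polynomial growth, and $h'$ is a tempered distribution. In Lemma 13 we then have $\Psi-c\in\mathcal N$. Hence $T\Psi=c$ on $\mathbb R$, and $T(\psi h')=0$ almost everywhere on $\mathbb R$.

Let $\zeta$ be a zero of $L$ of multiplicity $n$. The functions $y^ke^{\zeta y}$, $k<n$, belong to $\mathcal N$. Expanding $(x+y)^k$, we obtain for almost all real $x$
$$\int h'(x+y)\,y^ke^{\zeta y}q(y)\,dy=0,\qquad k<n.\tag{7}$$
Let $\Lambda$ be the support of the Fourier transform of $h'$, which is a symmetric set. The Fourier transform of (7) shows that $L^{(k)}(\zeta+i\lambda)=0$ for all $\lambda\in\Lambda$ and $k<n$. If $\Lambda$ contains some $\lambda\ne0$, using both $\lambda$ and $-\lambda$ gives (P).

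Otherwise $h'$ is a nonconstant polynomial, so the span of its translates contains $y$. Then (7) with $k=n-1$ gives $L^{(n)}(\zeta)=0$, which is false. So $L$ has no zero, and (P) holds again.

**Case 2: some $\psi_0\in\mathcal N$ is such that $T\psi_0$ is not the null function.**

Let $x^+=\max I$. After a reflection, we may assume that the continuous function $T\psi_0$ is not null on $(x^+,\infty)$. Define
$$F_x(s)=\frac{\mathbb E[h'(x+\varepsilon)e^{s\varepsilon}]}{L(s)}.$$
We show that $F_x$ is a polynomial of bounded degree for almost all $x\in I$, and then deduce (P).

*Step 1: approximation.* Let $\|v\|_A=\int|v(y)|e^{A|y|}dy$. By (6) and Tonelli's theorem, for almost all $x\in I$, $\|h'q_x\|_A<\infty$ for all integers $A$.

The closed span of $\{q_{x'}:x'\in I\}$ for $\|\cdot\|_A$ is a subspace of a separable Banach space. It is thus the intersection of the kernels of countably many continuous linear forms. Each form is given by an element of $\mathcal N$, so by Lemma 13 it vanishes at $h'q_x$ for almost all $x$.

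Hence, for almost all $x\in I$, there are finitely supported complex measures $\mu_n$ on $I$ with
$$\|q*\mu_n-h'q_x\|_n\le1/n .$$
Fix such an $x$ and let $L_n(s)=\int e^{sx'}\mu_n(dx')$. Then $L_nL$ converges locally uniformly on $\mathbb C$ to the Laplace transform of $h'q_x$. Apply the maximum principle on circles which avoid the zeros of $L$. It shows that $F_x$ is entire and that $L_n(s)\to e^{sx}F_x(s)$ locally uniformly.

*Step 2: bounded type.* Let $|\psi_0(y)|\le Ce^{A|y|}$ and $\sigma=A+1$. For $\operatorname{Re}s\ge\sigma$, set
$$\psi_s(y)=\int_0^\infty e^{-su}\psi_0(y+u)\,du,\qquad G(s)=\int_0^\infty e^{-su}\,T\psi_0(x^++u)\,du .$$
Then $|\psi_s(y)|\le Ce^{A|y|}$. Since $T\psi_0=0$ on $I$, we have $T\psi_s(x')=e^{s(x'-x^+)}G(s)$ for $x'\in I$. Integrating against $\mu_n$,
$$|e^{-sx^+}G(s)L_n(s)|\le C\|q*\mu_n\|_A\le C'.$$
So $\log|L_n(\sigma+it)|\le w(t):=\log^+\big(C''/|G(\sigma+it)|\big)$, uniformly in $n$. As $G$ is bounded, analytic and not null in the half-plane, $\int w(t)(1+t^2)^{-1}dt<\infty$.

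Let $\tau=\max_I|x'|$. The function $L_n(s)e^{\mp\tau(s-\sigma)}$ is bounded on $\{\pm(\operatorname{Re}s-\sigma)\ge0\}$. On *both* sides of the line $\operatorname{Re}s=\sigma$, the Poisson inequality therefore gives
$$\log|L_n(s)|\le\tau|\operatorname{Re}s-\sigma|+\mathcal Pw(s),$$
where $\mathcal Pw$ is the Poisson integral of $w$. Letting $n\to\infty$, $F_x$ has bounded type on both sides.

*Step 3: growth on the real line.* Let $x_0<x_1$ be interior to $I$, and let $\Delta=h(x_1+\varepsilon)-h(x_0+\varepsilon)$. By (6), $\mathbb Ee^{2\Delta}<\infty$. For real $s$ we have $F_x(s)\ge0$. Jensen's inequality, the Cauchy–Schwarz inequality and the bound $L(s)\ge e^{s\mathbb E\varepsilon}$ give
$$\int_{x_0}^{x_1}F_x(s)\,dx=\frac{\mathbb E[\Delta e^{s\varepsilon}]}{L(s)}\le\log\frac{\mathbb E[e^{\Delta+s\varepsilon}]}{L(s)}\le C(1+|s|^\rho).$$
Let $k=\lceil\rho\rceil+2$. By Tonelli's theorem, $\int F_x(s)(1+|s|)^{-k}ds<\infty$ for almost all $x\in I$. By Lemma 9, $F_x$ is a polynomial of degree less than $k$ for all $x$ in a subset $I_0$ of the interior of $I$ with full Lebesgue measure.

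*Step 4: conclusion.* Let $\mathcal S$ be the complex span of the functions $h'(x+\cdot)$ on $J$, for $x\in I_0$. Each $f\in\mathcal S$ satisfies
$$\mathbb E[f(\varepsilon)e^{s\varepsilon}]=p_f(s)L(s)$$
for a polynomial $p_f$ of degree less than $k$. Since $q>0$ almost everywhere on $J$, $p_f$ determines $f$. So $\mathcal S$ has finite dimension and is closed in $\mathcal D'(J)$. Taking difference quotients in $x$, it is stable under differentiation.

Suppose that differentiation has an eigenvalue $\lambda\ne0$ on $\mathcal S$, so that $f(y)=e^{\lambda y}$ lies in $\mathcal S$. For real $s$,
$$|p_f(s)|\le L(s+\operatorname{Re}\lambda)/L(s).$$
This ratio is monotone by convexity of $\log L$, hence bounded on a half-line. So $p_f$ is constant, and $f$ is constant, which is absurd.

Thus $\mathcal S$ consists of polynomials. If they were all constant, $h'$ would be constant on $D=I_0+J$, and $h$ would be affine. So $\mathcal S$ contains $y$. Then $L'/L$ is a polynomial, $L$ has no zero, and (P) holds. ∎

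### C.4 Proof of Proposition 12

Under H6, $q(z)=\frac1{2\pi}\int e^{-itz}\phi(t)dt$ is entire, and $D=\tilde D=\mathbb R$. Let $W=(h_i(Y^{(i)}))_{i\ne j}$. For bounded Borel $\chi$, define the entire functions
$$p_\chi(z)=\mathbb E[q(z-X)\chi(W)],\qquad\tilde p_\chi(z)=\mathbb E[\tilde q(z-\tilde X)\chi(\tilde{\mathbf Y}^{(-j)})].$$
Since $(h(Y),W)$ and $(\tilde Y,\tilde{\mathbf Y}^{(-j)})$ have the same distribution,
$$p_\chi(y)=h'(y)\,\tilde p_\chi(h(y))\quad\text{for almost all real }y.\tag{8}$$

Write $p(z)$ for the linear form $\chi\mapsto p_\chi(z)$. For $z_1\neq z_2$, the forms $p(z_1)$, $p'(z_1)$ and $p(z_2)$ are linearly independent. Indeed, by Lemma 7, a linear relation between them also holds between $q(z_1-x)$, $q'(z_1-x)$ and $q(z_2-x)$ for $x\in I$, hence for all $x$. By Fourier inversion, it holds between $e^{-itz_1}$, $-ite^{-itz_1}$ and $e^{-itz_2}$ for $t$ near 0, so it is trivial. The same is true of $\tilde p$.

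Let $\Gamma$ be the set of $(z,\tilde z)\in\mathbb C^2$ such that $p(z)$ and $\tilde p(\tilde z)$ are proportional. It is the common zero set of the entire functions
$$p_\chi(z)\tilde p_{\chi'}(\tilde z)-p_{\chi'}(z)\tilde p_\chi(\tilde z).\tag{9}$$
By (8) and continuity, $\Gamma$ contains the graph of $h$. By linear independence, both coordinate projections are injective on $\Gamma$.

At a point $(z_0,\tilde z_0)\in\Gamma$, choose $\chi,\chi'$ such that $\tilde p_\chi(\tilde z_0)=0$, $\tilde p'_\chi(\tilde z_0)\ne0$ and $\tilde p_{\chi'}(\tilde z_0)\ne0$. Then (9) has a nonzero derivative in $\tilde z$ at this point. So $\Gamma$ is locally contained in the graph of a holomorphic function. By the identity theorem, either the point is isolated in $\Gamma$, or $\Gamma$ coincides with this graph near it.

The non-isolated points of $\Gamma$ thus form the graph of an injective holomorphic function $\eta$, which extends $h$ to an open set $\Omega\supset\mathbb R$. This graph is closed, so $|\eta|\to\infty$ at every finite boundary point of $\Omega$.

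The function equal to $1/(\eta-\eta(0))$ on $\Omega\setminus\{0\}$ and to 0 outside $\Omega$ is therefore continuous on $\mathbb C\setminus\{0\}$. By Radó's theorem, a continuous function which is holomorphic outside its zero set is holomorphic [Rudin, 1987, Theorem 12.14]. So $\eta$ is meromorphic on $\mathbb C$. Being injective outside its poles, it is a Möbius transformation. Since $h(y)\to\infty$ as $y\to\infty$, it is affine. ∎

## D Proof of Theorem 3

Fix $j$ and drop it. Let $I$ be the closure of the connected open set $O$, and let $h=\tilde g^{-1}\circ g$. Define $T$ as in Appendix C, and set $B=(Dh)^{-1}$ and $\bar h=Th$. Let $\mathcal N$ now be the space of continuous $\psi$ with $T\psi=0$ on $I$.

By Lemma 7, $\psi\in\mathcal N$ if and only if $\psi\circ h^{-1}\in\tilde{\mathcal N}$. Since $\tilde T$ commutes with derivatives, the entries of $\nabla\psi^\top B$ belong to $\mathcal N$ whenever $\psi\in\mathcal N$ is $C^1$.

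**The noise remains additive after applying $h$.** Fix $x\in O$ and a real vector $\omega$. Let $L_\omega(s)=\mathbb Ee^{s\omega^\top\varepsilon}$. If $\zeta$ is a zero of $L_\omega$ of multiplicity $n$, then $\zeta\neq0$, and the functions $y\mapsto\partial_s^ke^{s\omega^\top(y-x)}|_{s=\zeta}$, $k<n$, are in $\mathcal N$. Hence the entries of
$$s\mapsto\mathbb E\big[\omega^\top B(x+\varepsilon)\,e^{s\omega^\top\varepsilon}\big]\big/L_\omega(s)$$
are entire. As $\varepsilon$ is bounded, they have bounded type on both sides of the imaginary axis, and they are bounded on $\mathbb R$. By Lemma 9 they are constant. This says that
$$T(\nabla\psi^\top B)=(\nabla T\psi)^\top\,TB\quad\text{on }O$$
for all real exponentials $\psi$. By density, it holds for all $\psi\in C^1$.

Take $\psi=\chi\circ h$. Linear functions $\chi$ give $D\bar h\cdot TB=\mathrm{Id}$, and a general $\chi\in C^1$ then gives
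$$\nabla_x\,\mathbb E\chi(h(x+\varepsilon))=D\bar h(x)^\top\,\mathbb E\nabla\chi(h(x+\varepsilon)).$$
Applying this to the translates of $\chi$, we see that $x\mapsto\mathbb E\chi(h(x+\varepsilon)-\bar h(x))$ has zero gradient on $O$. So the distribution of $h(x+\varepsilon)-\bar h(x)$ does not depend on $x\in I$. It has a compactly supported density $q^*$.

**The map $\bar h$ is affine.** Let $\delta(u)=\|q-q(\cdot-u)\|_1$, and define $\delta^*$ likewise from $q^*$. Both functions are continuous and even. They vanish only at 0 and equal 2 for large $u$. Since $h$ preserves total variation distances,
$$\delta^*(\bar h(x+u)-\bar h(x))=\delta(u)\qquad\text{for }x,\,x+u\in O.$$
Set $\varphi=(\eta-\delta)_+$ and $\varphi^*=(\eta-\delta^*)_+$. Their supports shrink to $\{0\}$ as $\eta\to0$.

As $D\bar h$ is invertible, $\bar h$ is a diffeomorphism near any given point of $O$. For $x$ in a small ball around this point and all small $\eta$, a change of variables gives
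$$\int\varphi(u)\,|\det D\bar h(x+u)|\,du=\int\varphi^* .$$
Dividing by $\int\varphi$ and letting $\eta\to0$ shows that $|\det D\bar h|$ is constant on the ball.

Now fix a small $\eta$, and let $U,U'$ be independent with density proportional to $\varphi$. For $x$ in a smaller ball, $\Delta(x)=\bar h(x+U)-\bar h(x)$ has a density proportional to $\varphi^*$. It is therefore centered, with a second moment which does not depend on $x$. For $x$ close to the center, it follows that
$$\mathbb E[\Delta(x+U')\mid U]=\Delta(x),\qquad\mathbb E\|\Delta(x+U')\|^2=\mathbb E\|\Delta(x)\|^2 .$$
As in the martingale proof of the Choquet–Deny theorem, this forces $\Delta(x+U')=\Delta(x)$ almost surely. So all small second differences of $\bar h$ vanish. Hence $\bar h$ is locally affine on $O$, and thus affine and invertible on $I$.

**Conclusion.** The vector $(h_j(Y^{(j)}))_j$ is the sum of the signal $(\bar h_j(X^{(j)}))_j$ and of an independent noise with independent components. It has the distribution of $\tilde{\mathbf Y}$. By Lemma 8, translates $A_j$ of the $\bar h_j$ give $\big((A_jX^{(j)})_j,(h_j(Y^{(j)}))_j\big)$ the distribution of $(\tilde{\mathbf X},\tilde{\mathbf Y})$. Since $Z^{(j)}=\tilde g_j(h_j(Y^{(j)}))$, the theorem follows. ∎

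## E Proof of Theorem 6

Let $\xi=e^{X^{(1)}}$. Choose $c>r>0$ such that $u=(c-\xi)/r$ stays in a compact subset of $(-1,1)$. For $s\ge0$ and $\theta\in[0,\pi]$, set
$$H(s)=s+\frac{r^2}{s+c}-\frac{r^2}{c},\qquad\tilde\xi(\theta)=c+\frac{r^2}c-2r\cos\theta>0,$$
$$w(\xi,\theta)=\frac{2\xi}{\pi\tilde\xi(\theta)}\,\frac{\sin^2\theta}{1-2u\cos\theta+u^2}=\frac{2\xi\sin\theta}{\pi\tilde\xi(\theta)}\sum_{n\ge0}u^n\sin((n+1)\theta).\tag{10}$$
The map $H$ is an increasing bijection of $[0,\infty)$. With $v=r/(s+c)$, we have
$$H(s)+\tilde\xi(\theta)=(s+c)(1-2v\cos\theta+v^2).$$
The orthogonality of the sines then gives
$$\int_0^\pi\frac{\tilde\xi(\theta)}{H(s)+\tilde\xi(\theta)}\,w(\xi,\theta)\,d\theta=\frac{\xi}{(s+c)(1-uv)}=\frac{\xi}{s+\xi}.\tag{11}$$
At $s=0$, this shows that $w(\xi,\cdot)$ is a probability density. Given $\mathbf X$, draw $\vartheta$ from it, independently of the noises. Define $\tilde{\mathbf X}$ by replacing $X^{(1)}$ with $\log\tilde\xi(\vartheta)$. It satisfies H2.

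**The copulas are equal.** For logistic noise, $\mathbb P(Y^{(1)}>\log s\mid\mathbf X)=\xi/(s+\xi)$. By (11), given $\mathbf X$, the variable $\tilde X^{(1)}+\varepsilon^{(1)}$ has the distribution of $\log H(e^{Y^{(1)}})$. This is an increasing function of $Y^{(1)}$.

**The new signal satisfies H3.** Suppose that $f(\vartheta)$ is square integrable and $\mathbb E[f(\vartheta)\mid\mathbf X^{(-1)}]=0$. By H3 for $R$, $\int f(\theta)w(\xi,\theta)d\theta=0$ almost surely. By (10), this says that a power series in $u$ vanishes on an interval. Its coefficients are the sine coefficients of $f(\theta)\sin\theta/\tilde\xi(\theta)\in L^2(0,\pi)$. So $f=0$.

Now let $j\ne1$ and suppose that $\mathbb E[f(X^{(j)})\mid\tilde{\mathbf X}^{(-j)}]=0$. Let $\chi$ be a bounded function of $(X^{(i)})_{i\ne1,j}$. Then $\mathbb E[f(X^{(j)})\chi\,w(\xi,\theta)]=0$ for almost all $\theta$. By (10), $\mathbb E[f(X^{(j)})\chi\,\xi u^n]=0$ for all $n$. Polynomial approximation gives $\mathbb E[f(X^{(j)})\mid\mathbf X^{(-j)}]=0$, so $f(X^{(j)})=0$.

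**The two signals differ.** Let $\varrho$ denote the maximal correlation. The density $w$ lies between two positive multiples of $\sin^2\theta$. So the joint distribution of $(X^{(1)},\tilde X^{(1)})$ dominates $\eta$ times the product of its marginals, for some $\eta>0$. This gives $\varrho(X^{(1)},\tilde X^{(1)})\le1-\eta$. Since $\tilde X^{(1)}$ and $\mathbf X^{(-1)}$ are independent given $X^{(1)}$,
$$\varrho(\tilde X^{(1)},\mathbf X^{(-1)})\le(1-\eta)\,\varrho(X^{(1)},\mathbf X^{(-1)}).$$
The last maximal correlation is positive by H3. Coordinatewise injective maps preserve it, so $\tilde R$ is not such an image of $R$. ∎
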